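# A Quasi-Polynomial Diameter Bound for Mixed-Integer Hulls and Their Inverse-Feasible Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The full-dimensional inverse-feasible regions of a mixed-integer program (MIP) correspond to the vertices of its mixed-integer hull, and neighboring regions correspond to edges. We show that the diameter of this graph is quasi-polynomial in the size of the original formulation, although the hull may have exponentially many facets. For $m$ inequalities in $d$ variables, the diameter is at most $(2m)^{O(\log(2d\log 2N))}$, provided that the hull is a pointed polyhedron and the integer variables are at most $N$ in absolute value at its vertices. For an integer constraint matrix of full column rank with subdeterminants at most $\Delta$ in absolute value, it is at most $(2m\log 2\Delta)^{O(\log 2m)}$ for every right-hand side. These results extend the Kalai–Kleitman bound from linear to mixed-integer programs.

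*Keywords:* Inverse optimization, Mixed-integer programming, Integer hull, Diameter of polyhedra.

## 1. Introduction

An objective is *inverse-feasible* for a feasible solution of a MIP if that solution is optimal under it. These objectives form a cone, the *inverse-feasible region* of the solution. When the mixed-integer hull $K$ is a pointed polyhedron, the full-dimensional regions belong to the vertices of $K$ and tile the set of objectives with a finite optimum. Two of them share a facet exactly when their vertices are adjacent. We ask how many such facets must be crossed to travel from one region to another. Equivalently, we ask for the diameter of the graph of $K$.

Individual regions have been studied in detail. Ahuja and Orlin [1] treated linear programs (LPs), and Schaefer [20] treated pure integer programs. For MIPs with nonnegative data, Lamperski and Schaefer [15] described each region as the projection of an exponentially large polyhedron. Bodur, Chan and Zhu [2] and Bulut and Ralphs [4] studied generators of the region and the complexity of the inverse problem. These results concern one region at a time.

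For LPs, our question is the classical diameter problem. A straight segment between two objectives can cross exponentially many regions [17]. Nevertheless, Kalai and Kleitman [13] showed that a $d$-dimensional polyhedron with $m$ facets has diameter at most $m^{\log d+2}$; see also Todd [21]. Bonifas et al. [3] gave a bound polynomial in the dimension and the largest subdeterminant.

These theorems say little about $K$, which can have exponentially many facets even with one integer variable [12]. Kleinschmidt and Onn [14] bounded the diameter of a lattice polytope in $[0,N]^d$ by $dN$. Deza and Pournin [8] refined this bound, and Del Pia and Michini [7] gave an algorithmic counterpart. Counting the vertices of an integer hull [6, 11] gives a polynomial bound in fixed dimension. All of these bounds can be exponential in the encoding length of the MIP, and we know of no earlier subexponential bound for general integer variables.

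We prove the two bounds stated in the abstract. For a rational constraint matrix of full column rank and encoding length $L$, the second gives diameter $L^{O(\log L)}$. A path to an optimal vertex can also be chosen so that the optimality gap never exceeds $1+\varepsilon$ times its initial value, at the cost of a factor $\varepsilon^{-5}$ in the bound. As with the theorem of Kalai and Kleitman, we prove that short paths exist but do not give an efficient way to find them.

Our proof uses the halving argument of [13], in the layered form of Eisenbrand, Hähnle, Razborov and Rothvoß [9]. That argument moves to a constraint that is tight at two distant vertices, and a vertex of $K$ need not make any original constraint tight. We use *nearly* tight constraints instead, and add them as penalties to a single halfspace. The update resembles the one in Yamnitsky and Levin's simplices method [22]. The recursion ends at two vertices with comparable slacks. There a reflection argument, going back to Hayes and Larman [11], shows that all nearby edges are long, and a concave potential produces a short path.

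Section 2 contains the definitions and the supporting results. Section 3 proves the diameter bounds and derives their consequences.

## 2. Definitions and Preliminary Results

Let $A\in\mathbb R^{m\times n}$, $G\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$, where $m\ge1$ and $d=n+p\ge1$. Write $M=(A\;\,G)$ and $z=(x,y)$, and define

$$P=\{z\in\mathbb R^d: Mz\le b\},\qquad S=P\cap(\mathbb Z^n\times\mathbb R^p),\qquad K=\operatorname{conv}S.$$

Sign constraints, if present, are among the $m$ rows. The slack vector of $z$ is $s(z)=b-Mz$. Logarithms have base 2, and the constants in $O(\cdot)$ are absolute.

We assume throughout that $K$ is a nonempty pointed polyhedron. When $S\neq\emptyset$, this holds if $P$ is bounded. It also holds if $M$ is rational of rank $d$, and then $K$ and $P$ have the same recession cone. The latter is Meyer's theorem [16], whose usual proof does not need $b$ to be rational.

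The inverse-feasible region of $z^0\in S$ is

$$D^*(z^0)=\{c\in\mathbb R^d: c^Tz^0\ge c^Tz\text{ for all }z\in S\},$$

the normal cone of $K$ at $z^0$. In [15] this cone is intersected with a given polyhedron of objectives, whereas we allow all objectives. The *graph* of a face of $K$ consists of its vertices and bounded edges. We write $\operatorname{diam}K$ for the diameter of the graph of $K$. We use two standard facts.

**(F1)** A vertex $(x,y)$ of $K$ lies in $S$, and $y$ is a vertex of $\{y':Gy'\le b-Ax\}$. Hence the rows of $G$ that are tight at $(x,y)$ have rank $p$.

**(F2)** Let $g$ be affine and bounded below on a face $F$ of $K$. A vertex of $F$ that does not minimize $g$ over $F$ has a neighbor in $F$ of smaller value. The minimizers form a face, whose graph is connected. Hence, for every $t$, the vertices of $F$ with $g\le t$ induce a connected subgraph.

An *interval* is a finite set of consecutive integers. The first lemma is the halving step of [9, 13].

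**Lemma 1.** *Let $I$ be an interval and $R$ a finite set, and let $L_i\subseteq I$ for $i\in R$. Then $I$ is the union of possibly empty intervals $I_0,I_1,I_2$ with the following properties.*

1. *Each of $I_1$ and $I_2$ meets $L_i$ for at most $|R|/2$ indices $i$.*
2. *If $I_0\ne\emptyset$, then some $L_i$ contains an element at most $\min I_0$ and an element at least $\max I_0$.*

*Proof.* If $I$ meets at most $|R|/2$ of the sets, take $I_1=I$ and $I_0=I_2=\emptyset$. Otherwise let $I=[a_1,a_2]$. Let $a_1'$ be smallest such that $[a_1,a_1']$ meets more than $|R|/2$ of the sets, and let $a_2'$ be largest such that $[a_2',a_2]$ does. Some $L_i$ meets both of these intervals. Take $I_1=[a_1,a_1'-1]$, $I_2=[a_2'+1,a_2]$ and $I_0=[a_1',a_2']$. $\square$

Next we show that vertices with comparable slacks are close in the graph. This is where the lattice structure of $S$ enters. The auxiliary function $f$ keeps the path inside a prescribed halfspace.

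**Proposition 2.** *Let $F$ be a face of $K$, let $f$ be affine and nonnegative on $F$, and let $0<\eta\le1$ and $0\le t\le2$. Suppose that $u$ and $v$ are vertices of $F$ with $f(u),f(v)\le t$ and $s(v)\le s(u)/\eta$. Then $u$ and $v$ are joined by a path in $F$ of length at most $40000\,m^2\eta^{-5}$ on which $f\le t+\eta$.*

*Proof.* Let $T=\{i:s_i(u)>0\}$. Both vertices lie in the face $F'=\{z\in F:s_i(z)=0\text{ for }i\notin T\}$. Set

$$\beta=m/\eta,\qquad \lambda=2\beta/\eta,\qquad \rho=\beta+\lambda t,$$

so that $\beta\le\rho\le5m/\eta^2$. For $z\in F'$, define the nonnegative vector

$$\bar z=\big((s_i(z)/s_i(u))_{i\in T},\ \lambda f(z)\big).$$

Let $e$ be the all-ones vector and $\|\cdot\|$ the Euclidean norm. Then $e^T\bar u\le\rho$ and $e^T\bar v\le\rho$. Also, $e^T\bar z\le\rho+\beta$ implies $f(z)\le t+\eta$.

*Step 1: the vertices of $F'$ are separated.* Distinct vertices $z,z'$ of $F'$ satisfy

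$$\|\bar z-\bar z'\|>1. \tag{1}$$

Otherwise $|s_i(z)-s_i(z')|\le s_i(u)$ for every row $i$. Both points $u\pm(z-z')$ would then belong to $S$, and $u$ would not be a vertex.

*Step 2: a common destination.* Let $Z$ be the set of vertices $z$ of $F'$ with $e^T\bar z\le3\rho$, and put $\kappa=\beta/(20\rho^2)$. Choose $w\in Z$ minimizing $e^T\bar w-\frac\kappa2\|\bar w\|^2$, and set $q=e-\kappa\bar w$. By this choice,

$$q^T(\bar z-\bar w)\ge\tfrac\kappa2\|\bar z-\bar w\|^2\qquad\text{for all }z\in Z. \tag{2}$$

Define

$$\psi(z)=q^T(\bar z-\bar w)-\tfrac\kappa8\|\bar z-\bar w\|^2,\qquad q_z=q-\tfrac\kappa4(\bar z-\bar w).$$

By (2), $\psi\ge0$ on $Z$. Since $\kappa\rho\le1/20$, the entries of $q_z$ lie in $[0.8,1.2]$ for $z\in Z$. Moreover,

$$e^T\bar z=\psi(z)+q^T\bar w+\Big(\kappa\bar w^T\bar z+\tfrac\kappa8\|\bar z-\bar w\|^2\Big). \tag{3}$$

For $z\in Z$, the term in parentheses lies between $0$ and $\kappa(9+18/8)\rho^2\le\beta$.

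*Step 3: a path to $w$.* Start at $z^0\in\{u,v\}$. Suppose that we have reached a vertex $z\ne w$ with $\psi(z)\le\psi(z^0)$ and $e^T\bar z\le\rho+\beta$. By (1) and (2),

$$q_z^T(\bar w-\bar z)\le-\tfrac\kappa4\|\bar z-\bar w\|^2<0.$$

Since $q_z>0$, fact (F2) gives a neighbor $z'$ of $z$ in $F'$ with $q_z^T\bar z'<q_z^T\bar z$. Then $0.8\,e^T\bar z'\le1.2\cdot2\rho$, so $z'\in Z$. By (1),

$$\psi(z')=\psi(z)+q_z^T(\bar z'-\bar z)-\tfrac\kappa8\|\bar z'-\bar z\|^2<\psi(z)-\tfrac\kappa8 .$$

Equation (3) now gives $e^T\bar z'\le e^T\bar z^0+\beta\le\rho+\beta$, so we can continue from $z'$.

Because $0\le q\le e$, we have $\psi(z^0)\le\rho$. The path therefore reaches $w$ within $8\rho/\kappa=160\rho^3/\beta\le20000\,m^2\eta^{-5}$ steps. Joining the paths from $u$ and from $v$ proves the claim. $\square$

The following notion will measure the depth of our recursion. A *reduction chain* of length $r$ in a face $F$ is a sequence $X_0\supseteq X_1\supseteq\dots\supseteq X_r$ of nonempty sets of vertices of $F$ such that each step $j=1,\dots,r$ has a row $i$ with

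$$\sigma:=\max_{X_{j-1}}s_i>0,\qquad \min_{X_{j-1}}s_i\le\frac\sigma2,\qquad \max_{X_j}s_i\le\frac{\sigma}{4d}. \tag{4}$$

We bound the length of such chains in two ways.

**Lemma 3.** *Suppose that the map $(x,y)\mapsto x$ is injective on $F$, and that $\|x\|_\infty\le N$ at every vertex of $F$, where $N\ge1$. Then every reduction chain in $F$ has length at most $2d^2\log(2dN)$.*

*Proof.* Let $C_j=\operatorname{conv}X_j$. Its dimension is at most $n$, so the dimension drops in at most $n$ steps. Consider a step in which $C_{j-1}$ and $C_j$ have the same dimension $k$, which is positive by (4).

Let $\omega\ge\sigma/2$ be the width of $C_{j-1}$ with respect to $s_i$. Let $a(\tau)$ be the volume of its section at $s_i=\tau$, normalized so that $\operatorname{vol}C_{j-1}=\int a(\tau)\,d\tau$. Taking pyramids over a largest section gives $\operatorname{vol}C_{j-1}\ge\omega\max a/k$. Hence

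$$\operatorname{vol}C_j\le\frac{\sigma}{4d}\max a\le\frac12\operatorname{vol}C_{j-1}.$$

The sets $C_j$ of dimension $k$ have a common affine hull, which projects injectively onto some $k$ of the integer coordinates. Their images are lattice polytopes with volumes between $1/k!$ and $(2N)^k$. So there are at most $k\log(2dN)$ steps within dimension $k$. Summing over $k\le n$ gives the bound. $\square$

The second bound does not depend on $b$. It combines the proximity argument of Cook, Gerards, Schrijver and Tardos [5] with a counting fact due to Goemans (see [18]). We include proofs of both.

**Lemma 4.** *Suppose that $M$ is an integer matrix of rank $d$ whose subdeterminants are at most $\Delta$ in absolute value. Then, for every real $b$, every reduction chain in $K$ has length $O(m^2\log^2(2m\Delta))$.*

*Proof.* We first express the slacks of a vertex $v$ of $K$ as small combinations of a fixed list of numbers.

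Choose $c$ such that $v$ is the unique maximizer of $c^Tz$ over $K$, and let $q$ be a vertex of $P$ maximizing $c^Tz$ over $P$. Consider the pointed cone of vectors $g$ such that each entry of $Mg$ is zero or has the sign of the corresponding entry of $M(v-q)$. By Cramer's rule and Carathéodory's theorem, $v-q=\sum_{j\le d}\lambda_jg_j$ with $\lambda_j\ge0$. Here the $g_j$ are at most $d$ nonzero integer vectors in this cone with $\|g_j\|_\infty\le\Delta$.

If some $\lambda_j\ge1$, then $q+g_j\in P$ and $v-g_j\in S$. The first inclusion gives $c^Tg_j\le0$, and the second then contradicts the choice of $c$. Thus $\|v-q\|_\infty\le d\Delta$.

Write $q=M_B^{-1}b_B$ for a set $B$ of $d$ rows, and put $q'=M_B^{-1}\lfloor b_B\rfloor$. Then $\|v-q'\|_\infty\le2d\Delta$. Write $v-q'=(\xi,\zeta)\in\mathbb R^n\times\mathbb R^p$. The vector $\det(M_B)\,\xi$ is integral, with entries at most $2d\Delta^2$ in absolute value. By (F1), there is a set $C$ of $p$ rows tight at $v$ with $G_C$ nonsingular. With $b'=b-Mq'$, we have

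$$s(v)=b'-A\xi-G\zeta,\qquad \zeta=G_C^{-1}(b'-A\xi)_C.$$

Let $\gamma=(\lfloor b\rfloor,\ b-\lfloor b\rfloor,\ 1)\in\mathbb R^{2m+1}$ and $\mu=|\det M_B\det G_C|$, where an empty determinant equals 1. These formulas show that, for every row $i$,

$$\mu\,s_i(v)=a^T\gamma,\qquad 1\le\mu\le\Delta^2, \tag{5}$$

for an integer vector $a$ with $\|a\|_\infty\le H$, where $H=(2d\Delta)^{O(1)}$ does not depend on $v$.

Now fix a row $i$ and consider the steps of a reduction chain that use it. Their values $\sigma$ are positive slacks of vertices, and each is at most half of the preceding one. Keep every $\lceil\log(2\Delta^2)\rceil$-th value and multiply it by its factor $\mu$. By (5), we obtain positive numbers $a_1^T\gamma,\dots,a_r^T\gamma$, each again at most half of the preceding one.

These numbers have $2^r$ distinct subset sums, and hence so do the vectors $a_1,\dots,a_r$. Therefore $2^r\le(2rH+1)^{2m+1}$, and $r=O(m\log(2m\Delta))$. Row $i$ is thus used $O(m\log^2(2m\Delta))$ times. Summing over the rows completes the proof. $\square$

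## 3. Bounding the Distance Between Inverse-Feasible Regions

Put $J=\lfloor\log m\rfloor+1$. A set of rows that is halved $J$ times becomes empty, and $a^J\le(2m)^{\log a}$ for every $a\ge1$. The next proposition is the core of the argument.

**Proposition 5.** *Let $F$ be a face of $K$ in which every reduction chain has length at most $\Phi$, where $\Phi\ge1$. Let $f$ be affine and nonnegative on $F$, and let $0<\varepsilon\le1$. Then any two vertices $u,v$ of $F$ with $f(u),f(v)\le1$ are joined by a path in $F$ on which $f\le1+\varepsilon$ and whose length is at most*

$$10^5\,m^2\,\varepsilon^{-5}\,(20d\Phi)^{6J}.$$

*Proof.* All vertices in this proof are vertices of $F$. Let $\Gamma$ be the subgraph induced by those with $f\le1+\varepsilon$, which is connected by (F2). The *layer* $\ell(z)$ of a vertex of $\Gamma$ is its distance from $u$ in $\Gamma$. We must bound $\ell(v)$.

Layers change by at most one along an edge of $\Gamma$. Fact (F2) therefore gives the following property.

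**(∗)** If $g$ is affine, $g\ge f$ on $F$, and $t\le1+\varepsilon$, then the layers of the vertices with $g\le t$ form an interval.

A *state* is a tuple $(g,t,\delta,I,R)$. It consists of an affine function $g$ with $g\ge f$ on $F$, numbers $t\ge1$ and $\delta>0$ with $t+\delta\le1+\varepsilon$, a nonempty interval $I$, and a set $R$ of rows. It must satisfy two conditions.

- **(a)** Every layer in $I$ contains a vertex with $g\le t$.
- **(b)** On the vertex set $X=\{z:g(z)\le t+\delta,\ \ell(z)\in I\}$, every row $i\notin R$ satisfies $\min_Xs_i\ge\delta\max_Xs_i$.

By (∗), the tuple $(f,1,\varepsilon,[0,\ell(v)],\{1,\dots,m\})$ is a state. Put $\Theta=20d\Phi$.

*Claim.* The interval of any state $(g,t,\delta,I,R)$ is covered by the intervals of at most $2\Phi+2$ states of the form $(g',t',\delta/\Theta,I',R')$ with $|R'|\le|R|/2$.

To prove the claim, let $\eta=\delta/\Theta$ and fix the ceiling $t^*=t+\delta\le2$. We construct functions $g=g_0\le g_1\le\cdots$ on $F$ and nonempty intervals $I=I^0\supseteq I^1\supseteq\cdots$. Every layer in $I^j$ will contain a vertex with

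$$g_j\le t_j:=t+9dj\eta .$$

For $j\le\Phi+1$ we have $t_j+\eta\le t^*$, because $9d(\Phi+1)+1\le\Theta$. For such $j$, the set

$$X_j=\{z:g_j(z)\le t^*,\ \ell(z)\in I^j\}$$

is nonempty. These sets are nested, and $X_0=X$.

In round $j$, let $\sigma_i=\max_{X_j}s_i$. Say that a vertex $z$ *touches* row $i\in R$ if

$$\ell(z)\in I^j,\qquad g_j(z)\le t_j+\eta,\qquad s_i(z)<\eta\sigma_i .$$

Let $L_i$ be the set of layers of the vertices touching row $i$. Apply Lemma 1 to $I^j$ and these sets, obtaining $I_0,I_1,I_2$.

For each nonempty $I'\in\{I_1,I_2\}$, let $R'=\{i\in R:L_i\cap I'\neq\emptyset\}$, and output $(g_j,t_j,\eta,I',R')$. Then $|R'|\le|R|/2$, and condition (a) holds. The vertex set $X'$ of this tuple is contained in $X_j\subseteq X$, so the rows outside $R$ inherit condition (b). A row $i\in R\setminus R'$ is touched by no vertex of $X'$, and so

$$\min_{X'}s_i\ge\eta\sigma_i\ge\eta\max_{X'}s_i .$$

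The output is therefore a state.

If $I_0=\emptyset$, we stop. Otherwise some row $i$ is touched by a vertex in a layer at most $\min I_0$, and by a vertex in a layer at least $\max I_0$. In particular, $\sigma_i>0$. Set

$$g_{j+1}=g_j+\frac{8d}{\sigma_i}\,s_i,\qquad I^{j+1}=I_0 .$$

Both touching vertices satisfy $g_{j+1}\le t_j+\eta+8d\eta\le t_{j+1}$. By (∗), every layer in $I^{j+1}$ contains a vertex with $g_{j+1}\le t_{j+1}$, as required.

The touching vertices belong to $X_j$, so $\min_{X_j}s_i\le\sigma_i/2$. Since $g_j\ge0$ and $t^*\le2$, every vertex in $X_{j+1}$ has $s_i\le\sigma_i/(4d)$. Thus (4) holds, and $X_0,X_1,\dots$ is a reduction chain. We therefore stop after at most $\Phi$ updates. There are at most $\Phi+1$ rounds, each with at most two outputs, and the output intervals cover $I$. This proves the claim.

Apply the claim recursively to depth $J$, starting from the initial state. Since $2\Phi+2\le\Theta$, this covers $[0,\ell(v)]$ by the intervals of at most $\Theta^J$ states of the form $(g,t,\eta,I,\emptyset)$, where now $\eta=\varepsilon\Theta^{-J}$.

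For each such state, use (a) to choose vertices $u'$ and $v'$ in the first and last layers of $I$ with $g\le t$. Then $f(u'),f(v')\le t$, and (b) gives $s(v')\le s(u')/\eta$. Proposition 2 joins these vertices by a path on which $f\le t+\eta\le1+\varepsilon$. This path lies in $\Gamma$, so

$$|I|\le40000\,m^2\eta^{-5}+1\le10^5m^2\varepsilon^{-5}\Theta^{5J}.$$

Summing over the states gives the result. $\square$

Our first theorem needs no assumption on the size or rationality of the data.

**Theorem 6.** *Let $K$ be a nonempty pointed polyhedron, and suppose that $\|x\|_\infty\le N$ at each of its vertices $(x,y)$, where $N\ge1$. Then*

$$\operatorname{diam}K\le(2m)^{O(\log(2d\log 2N))}.$$

*More generally, let $f$ be affine and nonnegative on $K$, and let $0<\varepsilon\le1$. Any two vertices with $f\le1$ are joined by a path on which $f\le1+\varepsilon$ and whose length is at most $\varepsilon^{-5}$ times this bound.*

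*Proof.* The first statement follows from the second with $f=0$ and $\varepsilon=1$. Let $u$ and $v$ be the two vertices, and define $\Gamma$ and $\ell$ as in the preceding proof, with $F=K$. We first eliminate the continuous variables by the original Kalai–Kleitman recursion, which uses exactly tight rows.

For a set $Z$ of rows and a nonempty interval $I$, let $X(Z,I)$ be the set of vertices $z$ with $f(z)\le1$, $s_Z(z)=0$ and $\ell(z)\in I$. Given a further set $R$ of rows, call $(Z,I,R)$ *admissible* if the following hold:

- $X(Z,I)$ meets every layer in $I$.
- Each row outside $R$ is tight at all vertices of $X(Z,I)$ or at none of them.

By (F2), the triple $(\emptyset,[0,\ell(v)],\{1,\dots,m\})$ is admissible.

Consider an admissible triple and a row $i\in R$. If the row is tight on all of $X(Z,I)$, put $L_i=\emptyset$. Otherwise let $L_i$ be the set of layers of the vertices in $X(Z,I)$ at which it is tight. Apply Lemma 1.

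Each nonempty $I'\in\{I_1,I_2\}$ gives an admissible triple $(Z,I',R')$, where $R'=\{i\in R:L_i\cap I'\ne\emptyset\}$ and $|R'|\le|R|/2$. If $I_0\neq\emptyset$, let $i$ be the row supplied by the lemma. Applying (F2) to the face on which the rows of $Z\cup\{i\}$ are tight shows that $(Z\cup\{i\},I_0,R)$ is admissible. Its vertex set has smaller dimension than $X(Z,I)$. We repeat the step on this triple, which can happen at most $d$ times.

Hence $I$ is covered by the intervals of at most $2d+2$ admissible triples in which $|R|$ is at least halved. Recursing to depth $J$ covers $[0,\ell(v)]$ by the intervals of at most $(2d+2)^J$ admissible triples with $R=\emptyset$.

In such a triple, all vertices of $X(Z,I)$ have the same tight rows. Let $F$ be the face of $K$ on which those rows are tight. By (F1), they determine $y$ from $x$, so Lemma 3 applies to $F$ with $\Phi=2d^2\log(2dN)$. Apply Proposition 5 to vertices of $X(Z,I)$ in the first and last layers of $I$. The resulting path lies in $\Gamma$, so it bounds $|I|-1$. We conclude that

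$$\ell(v)<(2d+2)^J\Big(1+10^5m^2\varepsilon^{-5}\big(40d^3\log(2dN)\big)^{6J}\Big),$$

and the right-hand side is at most $\varepsilon^{-5}(2m)^{O(\log(2d\log2N))}$. $\square$

For integer matrices, the dependence on the right-hand side can be removed.

**Theorem 7.** *Let $M$ be an integer matrix of rank $d$ whose subdeterminants are at most $\Delta$ in absolute value. For every $b\in\mathbb R^m$ with $S\neq\emptyset$,*

$$\operatorname{diam}K\le(2m\log2\Delta)^{O(\log2m)}.$$

*The statement about $f$ and $\varepsilon$ in Theorem 6 also holds with this bound.*

*Proof.* Apply Proposition 5 with $F=K$ and with the value of $\Phi$ from Lemma 4. Since $d\le m$, we have $20d\Phi\le(2m\log2\Delta)^{O(1)}$. $\square$

We now return to inverse-feasible regions.

**Corollary 8.** *Let $M$ be rational, of rank $d$ and encoding length $L$, and let $S\neq\emptyset$.*

1. *Any two objectives that have unique optimal solutions are joined by a polygonal curve of objectives along which the optimum is finite and the optimal solution changes at most $L^{O(\log L)}$ times.*
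2. *Let $c$ have a finite optimum, let $u$ be a vertex of $K$, and let $0<\varepsilon\le1$. There is a path of length at most $\varepsilon^{-5}L^{O(\log L)}$ from $u$ to an optimal vertex, along which the optimality gap is at most $1+\varepsilon$ times the gap at $u$.*

*Proof.* After the rows are scaled to be integral, $\log2\Delta$ is polynomial in $L$. Theorem 7 therefore gives $\operatorname{diam}K\le L^{O(\log L)}$.

For the first statement, take a shortest path $v_0,\dots,v_r$ between the two optimal vertices. Consecutive regions $D^*(v_j)$ share a facet. Pass from an interior point of each region to an interior point of the next through a relative interior point of that facet.

For the second statement, assume that $u$ is not optimal, and let $z^*$ be an optimal vertex. Apply Theorem 7 with $f(z)=c^T(z^*-z)/c^T(z^*-u)$. $\square$

The pure integer and pure linear cases take the following forms.

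**Corollary 9.** *If a lattice polytope in $[0,N]^d$, with $N\ge1$, is the convex hull of the integer solutions of $m$ real linear inequalities, then its diameter is at most $(2m)^{O(\log(2d\log2N))}$. If instead $n=0$, then $\operatorname{diam}K\le(2m)^{\log(2d+2)}$.*

*Proof.* The first statement is Theorem 6 with $p=0$. When $n=0$, two vertices with the same tight rows coincide. Each final interval in the proof of Theorem 6 is then a single layer. $\square$

For lattice polytopes with few defining inequalities, the first statement replaces the linear dependence on $N$ in [14] by a quasi-polynomial dependence on $\log N$. The second recovers a bound of the Kalai–Kleitman form.

Finally, consider MIPs in the form used in [15], with nonnegative variables and $k$ further rows. For these the diameter can be bounded independently of both the right-hand side and the number of variables.

**Corollary 10.** *Let $A$ and $G$ be integer matrices with $k\ge1$ rows and entries at most $\alpha\ge1$ in absolute value. Put $\tau=1+k\log(2k\alpha)$. For every $b\in\mathbb R^k$, the polyhedron*

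$$\operatorname{conv}\{(x,y)\in\mathbb Z_+^n\times\mathbb R_+^p:Ax+Gy\le b\},$$

*if nonempty, has diameter at most $\tau^{O(\log\tau)}$.*

*Proof.* We use the sparsity argument of Eisenbrand and Shmonin [10]. Let $(x,y)$ be a vertex, and let $r$ be the number of positive entries of $x$. Suppose that two distinct subsets of the support of $x$ have the same sum of columns of $A$. Adding and subtracting the difference of their incidence vectors then gives two feasible points with midpoint $(x,y)$, which is impossible. Hence $2^r\le(2r\alpha+1)^k$, and $r=O(\tau)$. By (F1), $y$ has at most $k$ positive entries.

Any two vertices therefore lie on a face obtained by setting all but $O(\tau)$ variables to zero. This face is the mixed-integer hull of a system with $O(\tau)$ inequalities and full column rank, whose subdeterminants are at most $(k\alpha)^k$ in absolute value. Apply Theorem 7 to that system. $\square$

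For example, an unbounded integer knapsack polytope with positive integer weights at most $\alpha\ge4$ has diameter $(\log\alpha)^{O(\log\log\alpha)}$, whatever its capacity and number of items.

Neither $m$ nor $N$ can be dropped from Theorem 6. Triangles can have integer hulls with arbitrarily many vertices [19], and lattice polygons in $[0,N]^2$ can have diameter $\Omega(N^{2/3})$; see [7]. We do not know whether $\operatorname{diam}K$ is polynomial in the encoding length, even when $n=0$. We also do not know whether the paths in Corollary 8 can be made monotone.
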